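# Conservative edge-adapted finite volume schemes of arbitrary order for stable multidimensional shock fronts

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper constructs finite volume schemes for hyperbolic systems of conservation laws in two or more space dimensions. The schemes are in conservation form, use a fixed Cartesian grid and a fixed ratio of time step to mesh size, and store only cell averages. The shock is recovered anew at each step by subcell resolution. We prove convergence of arbitrarily high order towards periodic solutions that are smooth on both sides of a smooth, uniformly stable shock front, when four integer parameters are large enough in terms of the solution. The estimates hold for every cell average, including those cut by the shock, in $L^1$, and in the Hausdorff distance between graphs. They cover curved shocks of any strength in an ideal gas, as long as no shocks form or interact. Stability is obtained from a multiresolution schedule in time, so the width of the stencil varies from step to step and is bounded on average.

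## 1. Introduction

### 1.1 Background and motivation

Finite volume schemes approximate a solution of

$$\partial_tu+\sum_{i=1}^d\partial_if_i(u)=0,\qquad u(t,x)\in\mathbb R^N,\tag{1}$$

by updating its cell averages through numerical fluxes. For smooth solutions, convergence of any order can be proved; see [21] and, recently, [19].

A shock causes two losses. The cells that it crosses usually carry errors of order one, so the $L^1$ error is of first order in the mesh size $h$. For systems, outgoing characteristics also carry errors into the smooth regions [16, 9], and schemes of high formal order are found to be only first order accurate behind the shock [5, 10].

Several lines of work address these losses:

- Subcell resolution, introduced by Harten [12] and analyzed in [2], locates a jump inside a cell from the averages. The edge-adapted (ENO-EA) reconstruction of Aràndiga, Cohen, Donat, Dyn and Matei [3] does this for curved edges. That paper proposes shock computation as an application.
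- Reconstructions of higher geometric order are studied in [1, 6, 7]. As in [3], their error bounds concern a single reconstruction.
- Tracking methods make the front an additional unknown. See [11] for a conservative method, [8, 23] for methods based on residual minimization, and [22] for a high order error estimate for a scalar law in one dimension.

An accurate reconstruction need not yield a convergent scheme. It is applied about $1/h$ times to its own output, and a constant $C>1$ lost at each step becomes $C^{1/h}$. This gap is pointed out in [20] for the simpler problem of interface advection. For shocks of multidimensional systems there is a further obstacle: their stability rests in general on nonlocal symmetrizers, and a local reconstruction has no reason to contract the associated energy. We know of no earlier proof, in this setting, of an order higher than one for a conservative scheme that stores only cell averages.

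### 1.2 Stable shock fronts

We work on the torus $\mathbb T^d$, $d\ge2$. The fluxes are smooth. After modifying them away from the range of $u$, we may assume that their derivatives are bounded.

Let $I_0$ be a compact interval containing $[0,T]$ in its interior. A *shock front solution* consists of a smooth family $(\Gamma_t)_{t\in I_0}$ of compact hypersurfaces, possibly disconnected, separating open sets $\Omega_t^\pm$, and of two $C^\infty$ functions $u^\pm$ on $I_0\times\mathbb T^d$. The function $u$, equal to $u^\pm$ on $\Omega^\pm_t$, solves (1) on both sides and satisfies

$$\mathcal R:=[f(u)\cdot\nu-\sigma u]=0\quad\text{on }\Gamma_t.\tag{2}$$

Here $\nu$ is the unit normal pointing into $\Omega_t^+$, $\sigma$ is the normal speed, and brackets denote jumps. We write $\Sigma$ and $\Omega^\pm$ for the corresponding sets in space-time.

For a function $\psi$ on $\Gamma_t$ of small $C^1$ norm, let $u_\psi(t)$ equal $u^\pm(t)$ on the two sides of the displaced front $\{x+\psi(x)\nu(x)\}$. A *perturbation* is a pair $z=(w,\psi)$, where $w=w^\pm$ on $\Omega^\pm$ and $\psi$ is defined on $\Sigma$. Linearizing (1) and (2) gives the residuals $\mathcal Lz=(F,G)$, with

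$$\begin{aligned}F&=\partial_tw+\sum_i\partial_i(f_i'(u)w),\\ G&=[(f'(u)\cdot\nu-\sigma)w]-[u]\partial_t\psi-\sum_i[f_i(u)]\partial_i\psi+c\psi.\end{aligned}\tag{3}$$

In this formula $\psi$ is extended as a constant along $\nu$, and $c$ is smooth. We call $z$ *smooth* if it is $C^\infty$ up to $\Sigma$ from each side. We call it a *solution* if moreover $\mathcal Lz=0$. For $I=[a,b]\subset I_0$, set

$$\|z(t)\|_X=\|w(t)\|_{L^2}+\|\psi(t)\|_{H^{1/2}(\Gamma_t)},\qquad E_I(z)=\sup_{t\in I}\|z(t)\|_X+\|\psi\|_{H^1(\Sigma_I)},$$

where $\Sigma_I$ is the part of $\Sigma$ with $t\in I$.

**Definition.** The shock front solution is *stable* if the following conditions hold.

**(S1)** On $\Sigma$, the matrices $f'(u^\pm)\cdot\nu-\sigma$ are invertible. The vectors $[u],[f(u)\cdot\tau_1],\dots,[f(u)\cdot\tau_{d-1}]$ are linearly independent, where $(\tau_k)$ is a basis of the tangent space of $\Gamma_t$.

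**(S2)** There is a constant $C_0$ such that, for all $I=[a,b]\subset I_0$ and all smooth $z$,

$$E_I(z)\le C_0\big(\|z(a)\|_X+\|F\|_{L^1(I;L^2)}+\|G\|_{L^2(\Sigma_I)}\big).$$

**(S3)** For all smooth $(F,G)$ vanishing for $t\le a$, there is a smooth $z$ with $\mathcal Lz=(F,G)$ that vanishes for $t\le a$.

These conditions are supplied by Majda's linear theory. For a symmetrizable system whose characteristic speeds have constant multiplicity, they hold for every Lax shock that is uniformly stable at each point of $\Sigma$; see [14], [17], [18, §3] and [4, Ch. 12]. The results there are stated for a flattened front. They pass to compact fronts by a partition of unity, which only creates terms of order zero.

All Lax shocks of the Euler equations for an ideal polytropic gas are uniformly stable [14], [4, Ch. 15]. Local existence of curved fronts is proved in [15]. Only (S1)–(S3) are used below.

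### 1.3 Objectives and outline of the paper

The scheme is defined in §2. It depends on four integers $q,r,\mu,p$, of which $q$ and $\mu$ are powers of two. It computes values $v_K^n$ on the cells $K$ of a grid of dyadic mesh size $h_0$, at the times $t_n=n\Delta t$. For $n\ge1$ these are the averages of a piecewise smooth function $U^n$, which is built from $v^{n-1}$ alone.

**Theorem 1.** *Let $u$ be a stable shock front solution and let $\lambda>0$. Choose $q,r,\mu,p$ large enough, in this order, each threshold depending on $u$, $f$, $\lambda$ and the preceding parameters. Let $\Delta t=\lambda h_0$, and let $v^0$ be the cell averages of $u(0)$. For all sufficiently small $h_0$, the scheme is well defined up to time $T$ and has the following properties.*

*(i) For every cell $K$ and every $t_n\le T$,*
$$\Big|v_K^n-\frac1{|K|}\int_Ku(t_n)\Big|\le h_0^{r/2}.$$

*(ii) For $0<t_n\le T$, both $\|U^n-u(t_n)\|_{L^1}$ and the Hausdorff distance between the graphs of $U^n$ and $u(t_n)$ are at most $h_0^{r/2}$.*

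*(iii) Each step is in conservation form, with consistent numerical fluxes. At step $n$, the flux through a face depends only on the values of $v^n$ within $M_n$ cells of that face. One has $M_n=O(h_0^{-1/10})$, and the mean of $M_n$ over all steps is bounded independently of $h_0$.*

Each step fits smooth local shock solutions to the cell averages. It may amplify the error by a constant $D>1$, but $D$ *does not depend on the order $r$*. Its output is so smooth that a step on a grid $q$ times finer disturbs it only by a relative amount $2^{-r}$. For large $r$, this pays for $q^{10}$ successive amplifications on the finer grid. Using this observation recursively, we obtain stability without any discrete symmetrizer.

Several ingredients are borrowed. Decimation and prediction come from Harten's framework [13], used as in [3]. Locating the front through column sums follows [12, 3, 7], and local best fits are studied in [6, 7]. Minimizing the residuals of (1) and (2) over both the states and the front appears in [8]. Using high accuracy to discard nonlinear remainders is Strang's argument [21]. The schedule resembles a multigrid cycle, but we have not seen it used to obtain stability in time.

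The scheme is described in §2, and two properties of the linearized problem are proved in §3. One time step is analyzed in §4. Theorem 1 is proved in §5.

Throughout, $C$ and $A$ denote constants that depend only on $u,f,d$. Constants $C_r$ may also depend on $r$, but not on $\mu$, $p$ or the mesh size. The symbols $O$ and $o$ refer to a vanishing mesh size, with all parameters fixed. Unmarked norms are $L^2$ norms, and $\nabla$ includes the time derivative.

## 2. The edge-adapted scheme

We first describe a step from $t_n$ to $t_{n+1}$ that uses the averages $v$ on a dyadic grid of mesh size $h\ge h_0$. We identify $v$ with a piecewise constant function, and denote averaging on this grid by $\Pi$. Set

$$\varepsilon=\mu h,\qquad H=\mu^2h,\qquad\Theta=[t_n-\varepsilon,t_n+\varepsilon].$$

We take $\mu\ge4\lambda$, so that $\Delta t\le\varepsilon/4$. Dyadic cubes of side $\varepsilon$ are called *tiles*, and those of side $H$ are called *blocks*. For a block $Q$, we write $aQ$ for the concentric cube of side $aH$.

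### 2.1 Detection and orientation

Mark a cell if its value differs by more than $h^{1/2}$ from that of a cell sharing a face with it. A cell is *bad* if it lies within $3d$ cells, in every coordinate, of a marked cell. A block $Q$ is *singular* if $5Q$ contains a bad cell. Otherwise it is *regular*, and its patch is $P_Q=3Q$.

For a singular block, take a hyperplane that minimizes the largest distance to the centers of the bad cells in $7Q$. Let $i$ be the index of the largest component, in modulus, of its normal. We call $x_i$ the vertical coordinate and denote the others by $y$. The patch $P_Q$ is the box concentric with $Q$ whose height is $(16d+1)H$ and whose base $B_Q$ has side $3H$.

In each vertical column of cells of $P_Q$, let $S$ be the shortest stack of cells containing all the bad ones. Let $K^+$ and $K^-$ be the unions of the cells of $P_Q$ above and below these stacks. Finally, let $a_Q$ be the difference between the top and bottom values of $v$ in one column.

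### 2.2 The local reconstruction

A *trial* for a singular block is a triple of polynomials $Z^+(t,x)$, $Z^-(t,x)$, $\varphi(t,y)$ of degree at most $p$. We require that

$$|\nabla Z^\pm|\le h^{-1/2}\ \text{ on }\Theta\times P_Q,\qquad|\nabla\varphi|\le r\ \text{ on }\Theta\times B_Q,\tag{4}$$

and that the graph of $\varphi(t_n)$ lie in the stacks. Let $Z$ equal $Z^+$ above the graph of $\varphi$ and $Z^-$ below it. Let $\mathcal R(Z)$ be its residual (2), viewed as a function of $(t,y)$.

The defect in Harten's subcell resolution equation is the piecewise constant function on $B_Q$ given in each column by

$$g=h^{1-d}\,\frac{a_Q}{|a_Q|^2}\cdot\int_S\big(v-Z(t_n)\big).\tag{5}$$

To measure it we use, for $s=0$ or $s=h$, the norm

$$\mathcal N_s(g)^2=\int_{B_Q}\!\int_{B_Q}\frac{|g(y)-g(y')|^2}{(s+|y-y'|)^d}\,dy\,dy'+\frac1H\int_{B_Q}|g|^2 .$$

The roughness of a trial is measured by

$$\mathcal P_Q(Z)=\varepsilon^{r-1/2}\sum_\pm\|\nabla^rZ^\pm\|_{L^2(\Theta\times P_Q)}+\varepsilon^r\|\nabla^{r+1}\varphi\|_{L^2(\Theta\times B_Q)}.$$

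The local reconstruction $(Z_Q^\pm,\varphi_Q)$ is a trial that minimizes

$$\begin{aligned}\mathcal J_Q(Z)={}&\sum_\pm\|\Pi Z^\pm(t_n)-v\|_{L^2(K^\pm)}+\mathcal N_h(g)+\mathcal P_Q(Z)\\&+\mu\Big(\varepsilon^{1/2}\|\partial_tZ+\operatorname{div}f(Z)\|+\|\mathcal R(Z)\|\Big).\end{aligned}\tag{6}$$

The first residual is taken pointwise on both sides of the trial front in $\Theta\times P_Q$, and the second on $\Theta\times B_Q$. The functional is continuous, and its sublevel sets are compact by (4). A minimizer therefore exists as soon as there is a trial.

For a regular block, a trial is a single polynomial $Z$ obeying the first bound in (4). The data term is taken over all of $P_Q$, and the terms involving the front are omitted.

### 2.3 Assembling and conservation

Let $\omega_Q(x)=\omega((x-x_Q)/H)$ be a smooth nonnegative partition of unity, where $x_Q$ is the center of $Q$ and $\omega_Q$ is supported in $2Q$. For a singular block, put

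$$\Phi_Q=(x_i-\varphi_Q)(1+|\nabla_y\varphi_Q|^2)^{-1/2}.$$

The singular blocks active at a given point have nearly parallel hyperplanes. We orient them consistently, replacing $(Z_Q^+,Z_Q^-,\Phi_Q)$ by $(Z_Q^-,Z_Q^+,-\Phi_Q)$ where needed, and define

$$\Phi=\sum_{Q\text{ singular}}\omega_Q\Phi_Q,\qquad U=\sum_{Q\text{ regular}}\omega_QZ_Q+\sum_{Q\text{ singular}}\omega_QZ_Q^{\operatorname{sign}\Phi}.\tag{7}$$

On the front $\{\Phi=0\}$, $f(U)$ means the average of the two fluxes. Let $\beta$ be the function that is constant on each block and satisfies

$$\int_Q\big(U(t_{n+1})+\beta\big)=\int_Qv-\int_{t_n}^{t_{n+1}}\!\!\int_{\partial Q}f(U)\cdot\nu_{\partial Q}.\tag{8}$$

We set $U^{n+1}=U(t_{n+1})+\beta$, and $v^{n+1}$ consists of its averages on the finest grid. Everything else is discarded.

This step is in conservation form on the finest grid. Indeed, by (8), it differs from the update of $v^n$ by the fluxes $f(U)$ by a grid function of zero sum in each block. Such a function is the balance of fluxes through faces interior to the block, which can be chosen linearly, for instance along a spanning tree.

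All fluxes depend only on data within a distance $CH$. If these data are constant, the minimum of (6) is zero. Every minimizer is then a polynomial solution of (1) with constant initial value, and so is constant. The fluxes are therefore consistent.

### 2.4 The multiresolution schedule

A *step of level $j$* decimates $v^n$ to the mesh size $h=q^jh_0$ and applies §2.1–2.3. With $L=q^{10}$, define *cycles* of levels by

$$\mathcal C_0=(0),\qquad\mathcal C_j=(j,\underbrace{\mathcal C_{j-1},\dots,\mathcal C_{j-1}}_{L\text{ times}}).\tag{9}$$

Let $J$ be the largest integer with $L^Jh_0\le|\log h_0|^{-1/2}$. The scheme repeats $\mathcal C_J$. Every step advances time by $\Delta t$, whatever its level.

Since $q^J\le h_0^{-1/10}$, all the mesh sizes used satisfy

$$h_0\le h\le h_0^{9/10}.\tag{10}$$

The cycle $\mathcal C_J$ contains $L^{J-j}$ steps of level $j$, for which $M_n\le C\mu^2q^j$. As $\sum_jq^jL^{J-j}\le2L^J$, assertion (iii) of Theorem 1 holds as soon as the scheme is well defined.

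## 3. Perturbations of a stable shock

### 3.1 Propagation of smoothness

Fix finitely many smooth space-time vector fields $V_m$ that are tangent to $\Sigma$, span its tangent space, and span the whole space away from $\Sigma$. Writing $V^\alpha$ for their products, let

$$\|z\|_{k,I}=\sup_{t\in I}\sum_{l\le k}\|\nabla^lw(t)\|+\sum_{|\alpha|\le k}E_I(V^\alpha z).$$

The following estimates are classical. What matters here is that the leading constant is only exponential in $k$.

**Lemma 1.** *There is $t_*>0$, depending on $r$, such that the following holds for $1\le k\le r$ and $I=[a,b]$ of length at most $2t_*$. Every solution satisfies*

$$\|z\|_{k,I}\le A^k\|\nabla^kw(a)\|+C_r\Big(\sum_{l<k}\|\nabla^lw(a)\|+\|\psi(a)\|_{H^{1/2}}\Big).\tag{11}$$

*Every smooth $z$ that vanishes near $t=a$ satisfies*

$$\|z\|_{k,I}\le C_r\sum_{l\le k}\big(\|\nabla^lF\|_{L^1(I;L^2)}+\|\nabla^lG\|_{L^2(\Sigma_I)}\big).\tag{12}$$

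**Proof:** By (S1), the first equation in (3) can be solved for the normal derivative near $\Sigma$. Hence every first derivative of $w$ is a combination of $w$, $F$ and the $V_mw$, with fixed smooth matrix coefficients. Using this $k$ times gives

$$|\nabla^kw|\le A^k\sum_{|\alpha|=k}|V^\alpha w|+C_r\sum_{l<k}\big(|\nabla^lw|+|\nabla^lF|\big).\tag{13}$$

Apply (S2) to $V^\alpha z$ for $|\alpha|\le k$. The interior commutator has order $k$ in $w$. The boundary commutator has order $k-1$ in $w$ and order $k$ in $\psi$. By the trace theorem, both contribute at most $C_r|I|^{1/2}\|z\|_{k,I}$, which is absorbed when $t_*$ is small. There are at most $A^k$ products $V^\alpha$, and the lower derivatives of $w$ in (13) are bounded by induction on $k$.

For (12), the initial terms vanish, and $\sup_t\|\nabla^lF(t)\|$ is bounded for $l<k$ by integration in time.

For (11), the equation $G=0$ and (S1) express each $V_m\psi$ as a combination of $\psi$ and the traces of $w^\pm$. For $|\alpha|\ge1$, the leading part of $V^\alpha\psi$ is thus a fixed matrix applied to traces of order $|\alpha|-1$. The trace theorem from $H^1$ to $H^{1/2}$ then bounds $\|V^\alpha z(a)\|_X$ by the right side of (11). ◇

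### 3.2 From approximate to exact solutions

For a smooth perturbation on the slab $t\in\Theta$, define

$$|||z|||=\sum_{k=0}^r\varepsilon^k\big(\varepsilon^{-1/2}\|\nabla^kw\|+\|\nabla^{k+1}\psi\|\big)+\varepsilon^{-1/2}\|\psi\|,\qquad\operatorname{Res}(z)=\varepsilon^{1/2}\|F\|+\|G\|.$$

The norms are taken over the parts of $\Omega^\pm$ and $\Sigma$ in the slab. Trace inequalities at scale $\varepsilon$ give, for $t\in\Theta$ and $k<r$,

$$\varepsilon^k\|\nabla^kw(t)\|+\|\psi(t)\|+\varepsilon^{1/2}\|\nabla\psi(t)\|+\|w^\pm\|_{L^2(\Sigma_\Theta)}\le C_r|||z|||.\tag{14}$$

**Lemma 2.** *Given $r\ge2$, $\Lambda\ge1$ and $\delta>0$, there is $\tau>0$ such that the following holds for small $\varepsilon$. Let $\zeta=(w,\psi)$ be smooth on the slab, with*

$$|||\zeta|||\le\Lambda,\qquad\varepsilon^{r-1/2}\|\nabla^rw\|\le1,\qquad\operatorname{Res}(\zeta)\le\tau.$$

*Let $I'=[t_n-\varepsilon/4,b]\subset I_0$, with $t_n+\varepsilon\le b\le t_n+t_*$. Then there is a solution $z$ on $I'$ such that*

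$$\sup_{|t-t_n|\le\varepsilon/4}\|z(t)-\zeta(t)\|_X\le\delta,\qquad\varepsilon^r\|z\|_{r,I'}\le A^r,\qquad\varepsilon^r\|z\|_{r-1,I'}=o(1).$$

**Proof:** Split $\zeta$ by a fixed partition of unity. We use charts in which $t$ is a coordinate and $\Sigma$, if present, is a coordinate hyperplane $\{\rho=0\}$. Let $0<\theta'<\theta<1/8$.

In each chart, mollify $w$ and $\psi$ at radius $\theta\varepsilon$ in the variables other than $\rho$. Then mollify $w^\pm$ in $\rho$ at radius $\theta'\varepsilon$, with a kernel that only samples $\Omega^\pm$. All kernels are nonnegative. The sum $\zeta_1=(w_1,\psi_1)$ of the pieces is defined for $|t-t_n|\le7\varepsilon/8$.

Mollification does not increase norms. A change of variables multiplies the derivatives of order $r$ by at most $A^r$, up to terms of lower order. Hence

$$\varepsilon^{r-1/2}\|\nabla^rw_1\|\le A^r+o(1),\qquad\varepsilon^k\|\nabla^kw_1(t)\|\le C_r\Lambda\quad(k<r).\tag{15}$$

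By (14), $\|(w_1-w)(t)\|\le C_r\Lambda\theta$. Likewise $(\psi_1-\psi)(t)$ is bounded by $C_r\Lambda\theta\varepsilon^{1/2}$ in $L^2$ and by $C_r\Lambda\varepsilon^{-1/2}$ in $H^1$. Interpolation gives

$$\|\zeta_1(t)-\zeta(t)\|_X\le C_r\Lambda\theta^{1/2}.\tag{16}$$

Besides the mollified residual of $\zeta$, the residual of $\zeta_1$ has three sources.

1. The partition of unity creates terms of size $C(\varepsilon^{1/2}\|w\|+\|\psi\|)=o(1)$.
2. The mollifiers do not commute with the coefficients. Each commutator, followed by $\varepsilon^k\nabla^k$, has norm $O(\varepsilon)$ on $L^2$, so these terms are also $o(1)$.
3. Mollification in $\rho$ changes the traces of $w^\pm$ by at most $C(\theta'\varepsilon)^{1/2}(\|\nabla w\|+\|w\|)\le C\Lambda\theta'^{1/2}$ in $L^2$. This change is itself mollified at radius $\theta\varepsilon$.

With constants that also depend on $r$, we obtain

$$\sum_{k\le r}\varepsilon^k\big(\varepsilon^{1/2}\|\nabla^kF(\zeta_1)\|+\|\nabla^kG(\zeta_1)\|\big)\le C(\theta)\Lambda\theta'^{1/2}+C(\theta,\theta')\tau+o(1).\tag{17}$$

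Choose $\theta$ so that (16) is at most $\delta/2$. By choosing $\theta'$ and then $\tau$, we can make (17) as small as we wish.

Let $\chi(t)$ be a cutoff at scale $\varepsilon$, equal to $0$ for $t\le t_n-3\varepsilon/4$ and to $1$ for $t\ge t_n-\varepsilon/2$. By (S3), there is a smooth $z$, vanishing in the past, with

$$\mathcal Lz=\mathcal L(\chi\zeta_1)-\chi\mathcal L\zeta_1 .$$

The right side vanishes for $t\ge t_n-\varepsilon/2$, so $z$ is a solution from that time on. Moreover $\mathcal L(\chi\zeta_1-z)=\chi\mathcal L\zeta_1$. By (S2), (12) and (17), we may arrange that

$$\varepsilon^k\|\chi\zeta_1-z\|_{k,[t_n-7\varepsilon/8,\,t_n+\varepsilon/2]}\le\min(1,\delta/2),\qquad0\le k\le r.$$

The case $k=0$ and (16) give the first assertion.

By (15), some $a\in[t_n-\varepsilon/2,t_n-\varepsilon/4]$ satisfies $\varepsilon^r\|\nabla^rw_1(a)\|\le2A^r+o(1)$. Apply (11) on $[a,b]$ with $k=r$ and with $k=r-1$. By (14)–(16), every initial term other than the one of order $r$ is $O(\varepsilon^{1-r})$. This gives the other two assertions. ◇

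## 4. Analysis of one time step

Throughout this section, we assume that the data have the form

$$v=\Pi\big(u_{\psi_e}(t_n)+w_e\big),\qquad\|w_e\|_{L^\infty}+\|\psi_e\|_{C^1}\le h^{2r/3}.\tag{18}$$

We call $e=(w_e,\psi_e)$ the *error*. It is used only in the analysis. All estimates are uniform for $t_n$ in a neighborhood of $[0,T]$.

### 4.1 Geometry of the patches and statement of the estimate

Adjacent cells on the same side of the displaced front have values that differ by $O(h)$. Hence all bad cells lie within $Ch$ of $\Gamma_{t_n}$.

Conversely, take a cell within distance $h$ of $\Gamma_{t_n}$, and shift it by $\pm3d$ cells in a direction where $|\nu_i|\ge d^{-1/2}$. The two shifted cells lie on opposite sides of the front. Since $[u]\ne0$, there is a marked cell between them, so the original cell is bad.

It follows that the normal found in §2.1 is within $C\mu^{-2}+o(1)$ of $\pm\nu$. In a singular patch, $\Sigma$ is therefore a graph $x_i=\gamma(t,y)$ with $|\partial_{y_k}\gamma|\le2$. It stays at distance at least $H$ from the top and bottom of the patch, and the stacks have height at most $Ch$. Regular patches do not meet $\Sigma$ during $\Theta$. The overlap of the patches is bounded in terms of $d$.

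When working in one singular patch we may assume that $\nu_i>0$, so that $a_Q=[u]+O(h)$. To a normal displacement $\psi$ we associate the height $\eta=\psi/\nu_i$, viewed as a function of $(t,y)$. A trial then corresponds to the perturbation

$$w^\pm=Z^\pm-u^\pm,\qquad\eta=\varphi-\gamma.$$

Conversely, a smooth $z$ defines a triple $u+z=(u^\pm+w^\pm,\gamma+\eta)$ once $w^\pm$ are extended across $\Sigma$. In the normal coordinate we use the $H^r$ reflection

$$w(\rho)=\sum_{k=1}^rb_k\,w(-k\rho/r),$$

where the $b_k$ are the values at $-1$ of the Lagrange polynomials for the nodes $k/r$. They satisfy

$$\sum_k|b_k|\le\sum_k\frac{(2r)^{r-1}}{(k-1)!\,(r-k)!}\le(4e)^r.$$

The changes of coordinates also cost at most $A^r$ at the highest order. There are thus $A_0$, independent of $r$, and $K_r\ge1$ such that, for $I\supset\Theta$,

$$\Big(\sum_Q\mathcal P_Q(u+z)^2\Big)^{1/2}\le\varepsilon^rY_I(z),\qquad Y_I(z):=A_0^r\|z\|_{r,I}+K_r\big(1+\|z\|_{r-1,I}\big).\tag{19}$$

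**Proposition 1.** *There are constants $C_1,A_1\ge2$, independent of $q,r,\mu,p$, such that the following holds when $r,\mu,p$ are successively large enough and $h$ is small. Assume (18). Let $\tilde z$ be a solution on $I=[t_n-\varepsilon,b]\subset I_0$, with $t_n+\varepsilon\le b\le t_n+t_*$, and let $\kappa$ satisfy*

$$\|e-\tilde z(t_n)\|_X+\varepsilon^rY_I(\tilde z)\le\kappa,\qquad\kappa+\sup_I\|\tilde z\|_X\le h^{5r/6}.\tag{20}$$

*Then the step is well defined, and $U^{n+1}=u_{\psi'}(t_{n+1})+w'$ with $\|w'\|_{L^\infty}+\|\psi'\|_{C^1}\le h^{3r/4}$. Moreover, with $e'=(w',\psi')$, there is a solution $\tilde z'$ on $I'=[t_n-\varepsilon/4,b]$ such that*

$$\|e'-\tilde z'(t_{n+1})\|_X\le2^{-r}\kappa,\qquad\varepsilon^rY_{I'}(\tilde z')\le A_1^r\kappa,\tag{21}$$

$$\sup_{[t_n,b]}\|\tilde z'-\tilde z\|_X\le C_1\kappa,\qquad\sup_{I'}\|\tilde z'-\tilde z\|_X\le\frac{\kappa}{2h}.\tag{22}$$

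The proof occupies §4.2 and §4.3.

### 4.2 Accuracy of the local reconstruction

Call a quantity *small* if it is $O(h^{5r/6-c})$ and *negligible* if it is $O(h^{5r/4-c})$, for some $c$ depending only on $d$. For large $r$, negligible quantities are $o(h^{r+d})$. A product of two small quantities is negligible, and so is the $L^2$ norm of a small function on a layer of small thickness.

A perturbation is called small if its derivatives up to order three are uniformly small. By (20), interpolation and Sobolev embedding at scale $\varepsilon$, the solution $\tilde z=(\tilde w,\tilde\psi)$ is small.

For a trial with a small perturbation, Taylor's formula allows us to replace the two residuals in (6) by $F$ and $G$, with a negligible error. This error includes the layer between the trial front and $\Sigma$, where the residual of $u^\pm$ is small because it vanishes on $\Sigma$.

The displaced front in (18) is the graph of $\gamma(t_n)+\eta_e+O(h^{4r/3})$. Inserting this in (5) gives, for every trial and up to a negligible term,

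$$g=\Pi\big((1+O(h))(\eta(t_n)-\eta_e)\big)+h^{1-d}\frac{a_Q}{|a_Q|^2}\cdot\int_S\big(w_e-w(t_n)\big).\tag{23}$$

Here $w=w^\pm$ according to the side of the trial front.

We also need the inequalities

$$\begin{gathered}\mathcal N_h(g)\le Ch^{-1/2}\|g\|,\qquad\mathcal N_h(\Pi g)\le C\mathcal N_0(g),\\ \mathcal N_0(g)\le C\mathcal N_h(\Pi g)+Ch^{1/2}\|\nabla_yg\|.\end{gathered}\tag{24}$$

The first follows by integrating the kernel. The other two follow from the first and from

$$\|g-\Pi g\|\le C\min\big(h^{1/2}\mathcal N_0(g),\,h\|\nabla_yg\|\big).$$

For the last one, note also that the pairs with $|y-y'|\le h$ contribute at most $Ch\|\nabla_yg\|^2$ to $\mathcal N_0(g)^2$.

For a small trial, (23) and (24) yield, up to a negligible term,

$$\mathcal N_h\big(g-\Pi(\eta(t_n)-\eta_e)\big)\le C\|w(t_n)-w_e\|_{L^2(P_Q)}+o(1)\,\mathcal N_0(\eta(t_n)-\eta_e).\tag{25}$$

Define the local counterpart of $\kappa$ by

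$$\kappa_Q=\|w_e-\tilde w(t_n)\|_{L^2(P_Q)}+\|\eta_e-\tilde\eta(t_n)\|_{H^{1/2}(B_Q)}+\mathcal P_Q(u+\tilde z)+h^{r+d}.$$

The second term is the sum of the $L^2$ norm and the Slobodeckij seminorm, and is absent for regular blocks. Since $\kappa\ge h^r$, bounded overlap and (19) give

$$\sum_Q\kappa_Q^2\le C\kappa^2.\tag{26}$$

If $c_Q$ is the mean of $\eta_e-\tilde\eta(t_n)$ over $B_Q$, Poincaré's inequality gives

$$\mathcal N_0\big(\eta_e-\tilde\eta(t_n)-c_Q\big)+\|c_Q\|_{L^2(B_Q)}\le C\kappa_Q.\tag{27}$$

In the next two proofs we treat a singular block. For a regular block, one omits everything that concerns the front.

**Lemma 3.** *If $p$ is large enough in terms of $r$ and $\mu$, there is a trial with $\mathcal J_Q\le C\kappa_Q$.*

**Proof:** Consider first the triple $(u^\pm+\tilde w^\pm,\gamma+\tilde\eta+c_Q)$. It is a small perturbation of $u$, so it satisfies the constraints on trials with a margin, apart from not being polynomial.

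Its roughness and its first term in (6) are at most $C\kappa_Q$. So is its second term, by (24), (25) and (27). Since $\mathcal L\tilde z=0$, its linearized residual comes only from $c_Q$, and has norm at most $C\varepsilon^{1/2}\kappa_Q$. After multiplication by $\mu$, this is still $o(\kappa_Q)$.

To pass to polynomials we use the following fact. Fix a box, $k\in\{r,r+1\}$ and $\theta>0$. There is a degree $p$ such that every $W\in H^k$ has an approximation $\pi$ of degree at most $p$ with

$$\|\nabla^k\pi\|\le2\|\nabla^kW\|,\qquad\|W-\pi\|_{C^3}\le\theta\|\nabla^kW\|.$$

Indeed, normalize $\|\nabla^kW\|=1$ and subtract a polynomial of degree less than $k$, so that $W$ is bounded in $H^k\subset C^4$. A slight dilation followed by a mollification changes $W$ little in $C^3$ and does not increase $\|\nabla^kW\|$. The result lies in a bounded subset of $C^{k+1}$, on which polynomial approximation in $C^k$ is uniform.

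Apply this to the three components, after rescaling the variables by $\varepsilon$. The roughness at most doubles. The estimates for the other terms change by at most $\theta\kappa_Q$ times a constant depending on $r$ and $\mu$, up to negligible errors. It suffices to take $\theta$ small. ◇

Let $z_Q=(w_Q,\psi_Q)$ be the perturbation associated with the minimizer, and let $\eta_Q=\varphi_Q-\gamma$. A subscript $Q$ on $|||\cdot|||$ or $\operatorname{Res}$ indicates restriction to $\Theta\times P_Q$.

**Lemma 4.** *If $\mu$ is large enough in terms of $r$, then $z_Q$ is small near the regions where it is used, and*

$$|||z_Q-\tilde z|||_Q\le C_r\kappa_Q,\qquad\varepsilon^{r-1/2}\|\nabla^r(w_Q-\tilde w)\|\le C\kappa_Q,\qquad\operatorname{Res}_Q(z_Q)\le\frac{C\kappa_Q}{\mu},\tag{28}$$

$$\|w_Q(t_n)-w_e\|_{L^2(P_Q)}+\mathcal N_0\big(\eta_Q(t_n)-\eta_e\big)\le C\kappa_Q.\tag{29}$$

**Proof:** By Lemma 3, each term of (6) is at most $C\kappa_Q$. This already gives the second bound in (28).

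*Step 1. The states.* Put $s=w_Q^\pm-\tilde w^\pm$. Consider a tile of $P_Q$ within distance $4r\varepsilon$ of $\Omega^\pm_{t_n}$. By (4), there is a tile $D'\subset K^\pm$ in the same column, at distance at most $Cr\varepsilon$, that stays on the $\pm$ side of both fronts during $\Theta$. Let $D''$ be the box spanned by the two tiles.

For bounded constant matrices $a_i$, we have

$$\begin{aligned}\sum_{k\le r}\varepsilon^{k-1/2}\|\nabla^ks\|_{L^2(\Theta\times D'')}\le C_r\Big(&\varepsilon^{r-1/2}\|\nabla^rs\|_{L^2(\Theta\times D'')}+\|s(t_n)\|_{L^2(D')}\\&+\varepsilon^{1/2}\Big\|\partial_ts+\sum_ia_i\partial_is\Big\|_{L^2(\Theta\times D')}\Big).\end{aligned}\tag{30}$$

After scaling, this follows from the Bramble–Hilbert lemma, because a polynomial solution of $\partial_ts+\sum a_i\partial_is=0$ that vanishes at $t_n$ is zero.

Take for $a_i$ a value of $f_i'(Z_Q^\pm)$ on $\Theta\times D'$. By (4), this matrix oscillates there by $o(1)$. The residuals of $Z_Q^\pm$ and $u^\pm+\tilde w^\pm$ in (1) differ by

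$$\partial_ts+\sum_if_i'(Z^\pm_Q)\partial_is+O(|s|),$$

and the second residual is negligible. Thus the last term of (30) is bounded by the residual of $Z_Q^\pm$, a negligible term, and $o(1)$ times the left side.

In the middle term we may replace $s(t_n)$ by $\Pi s(t_n)$, at the cost of $C_r\mu^{-1}$ times the left side. On $K^\pm$,

$$\Pi s(t_n)=\Pi Z_Q^\pm(t_n)-v+\Pi\big(w_e-\tilde w(t_n)\big),$$

which has norm at most $C\kappa_Q$. Absorbing and summing over the tiles under consideration, we find

$$\sum_{k\le r}\varepsilon^{k-1/2}\|\nabla^ks\|\le C_r\kappa_Q\tag{31}$$

on their union. In particular, $w_Q^\pm$ is small there.

We now remove the dependence on $r$ at time $t_n$. The stacks fill a fraction at most $C/\mu$ of each tile. Using (31), with Poincaré's inequality on $K^\pm$ and Sobolev embedding on the tiles that meet the stacks, we obtain

$$\|w_Q(t_n)-\tilde w(t_n)\|_{L^2(P_Q)}\le C\kappa_Q+C_r\mu^{-1/2}\kappa_Q\le C\kappa_Q.$$

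This bounds the first term of (29).

*Step 2. The displacement of the front is small.* Let $m=\sup|\eta_Q|$ on $\Theta\times B_Q$. Subtract the jump conditions for $\gamma$ from those for $\varphi_Q$. By (S1) and (4),

$$|\nabla\eta_Q|\le C_r\big(|\mathcal R(Z_Q)|+|w_Q^+|+|w_Q^-|+|\eta_Q|\big),$$

with the states evaluated on the trial front. Since $\varepsilon^r\|\nabla^{r+1}\eta_Q\|$ is small, Sobolev embedding at scale $\varepsilon$ bounds $\sup|\nabla\eta_Q|$ by $O(m)$ plus a small quantity. The oscillation of $\eta_Q$ is therefore $O(hm)$ plus a small quantity.

By (23), the same is true of the average of $\eta_Q(t_n)$ over one column. Hence $m$ is small, and interpolation shows that $\eta_Q$ is small in $C^3$. We may now linearize the residuals, which gives the third bound in (28).

*Step 3. The front.* Put $s_0=\eta_Q-\tilde\eta-c_Q$ and $m_0=\mathcal N_0(s_0(t_n))$. By (S1), $\nabla(\psi_Q-\tilde\psi)$ is controlled by $G(z_Q)$, by the traces of $w_Q^\pm-\tilde w^\pm$, and by $\psi_Q-\tilde\psi$. With (27) and (31), this gives

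$$\|\nabla s_0\|\le C_r(\kappa_Q+\|s_0\|)\quad\text{on }\Theta\times B_Q.$$

Integration in time gives $\|s_0\|\le C(\varepsilon H)^{1/2}m_0+C\varepsilon\|\nabla s_0\|$. We also have $\varepsilon^r\|\nabla^{r+1}s_0\|\le C\kappa_Q$. Interpolation and the trace inequality at scale $\varepsilon$ now yield

$$\sum_{k\le r}\varepsilon^k\|\nabla^{k+1}s_0\|+\varepsilon^{1/2}\|\nabla s_0(t_n)\|\le C_r\kappa_Q+o(1)m_0.\tag{32}$$

On the other hand, (24), (25), (27) and Step 1 show that $\mathcal N_h(\Pi s_0(t_n))\le C\kappa_Q+o(1)m_0$. The last inequality of (24) then gives

$$m_0\le C\kappa_Q+C_r\mu^{-1/2}\kappa_Q+o(1)m_0.$$

Thus $m_0\le C\kappa_Q$. Together with (27), (31) and (32), this proves (29) and the first bound in (28). ◇

### 4.3 Proof of Proposition 1

*Step 1. Assembling.* Let $z_*=(w_*,\psi_*)=\sum_Q\omega_Qz_Q$ on the slab. This is a small perturbation.

If every $\varphi_Q$ is replaced by $\gamma$, the function $\Phi$ in (7) vanishes on $\Sigma$ and has normal derivative one there. The actual $\Phi$ differs from that function by a small quantity in $C^2$, and equals $-\psi_*$ on $\Sigma$ up to quadratic terms. By the implicit function theorem, the front of $U$ is a displacement $\hat\psi$ of $\Sigma$, with $\hat\psi-\psi_*$ negligible in $C^1$. On its two sides, $U=u^\pm+w_*^\pm$.

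From (29) and (26) we deduce

$$\|z_*(t_n)-e\|_X+H^{-1/2}\|\psi_*(t_n)-\psi_e\|\le C\kappa.\tag{33}$$

For the $H^{1/2}$ seminorm, the pairs of points at distance more than $H/4$ contribute at most $CH^{-1}\|\psi_*(t_n)-\psi_e\|^2$. Since $|\nabla\omega_Q|\le C/H$, the other pairs contribute at most $C\sum_Q\mathcal N_0(\eta_Q(t_n)-\eta_e)^2$.

Next compare two neighboring blocks. Using (29) at time $t_n$ and integrating (28) in time along $\Sigma$, we obtain

$$\|\psi_Q-\psi_{Q'}\|\le C_r(\varepsilon H)^{1/2}(\kappa_Q+\kappa_{Q'})\tag{34}$$

on the part of $\Sigma_\Theta$ in $2Q\cap2Q'$. We apply Leibniz's rule to the identities

$$w_*-\tilde w=\sum_Q\omega_Q(w_Q-\tilde w),\qquad\psi_*=\psi_{Q'}+\sum_Q\omega_Q(\psi_Q-\psi_{Q'})\quad\text{on }2Q'.$$

In the scaled norms, each derivative of $\omega_Q$ gains a factor $\varepsilon/H=1/\mu$. By (34), the term $(\psi_Q-\psi_{Q'})\nabla\omega_Q$ has norm at most $C_r\mu^{-1/2}(\kappa_Q+\kappa_{Q'})$. Therefore (28) gives, for large $\mu$,

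$$|||z_*-\tilde z|||\le C_r\kappa,\qquad\varepsilon^{r-1/2}\|\nabla^r(w_*-\tilde w)\|\le C\kappa,\qquad\operatorname{Res}(z_*)\le C_r\mu^{-1/2}\kappa.\tag{35}$$

*Step 2. The conservative correction.* By (8) and the divergence theorem, $|Q|\beta$ equals $\int_Q(v-U(t_n))$ minus the integrals, over $[t_n,t_{n+1}]\times Q$, of the two residuals of $U$. A part of the front lying in $\partial Q$ counts with weight $1/2$.

By the Cauchy–Schwarz inequality, up to a negligible term,

$$\|\beta\|\le\|w_e-w_*(t_n)\|+CH^{-1/2}\|\psi_e-\psi_*(t_n)\|+C\operatorname{Res}(z_*).$$

Thus $\|\beta\|\le C\kappa$ by (33) and (35). As $\beta$ is constant on blocks, it is small in $L^\infty$.

Put $\psi'=\hat\psi(t_{n+1})$ and $w'=U^{n+1}-u_{\psi'}(t_{n+1})$. These are small in $C^1$ and $L^\infty$ respectively, which gives the asserted bound $h^{3r/4}$. Also,

$$\|e'-z_*(t_{n+1})-(\beta,0)\|_X=o(\kappa).\tag{36}$$

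Multiply $\beta$ by a smooth cutoff at scale $\mu^{1/2}\varepsilon$ that vanishes within that distance of $\Gamma_{t_n}$ and of the faces of the blocks. Call the product $\beta_1$. The cutoff differs from one on a fraction at most $C\mu^{-1/2}$ of each block, so

$$\|\beta-\beta_1\|\le C\mu^{-1/4}\kappa,\qquad\varepsilon^k\|\nabla^k\beta_1\|\le C_r\mu^{-k/2}\kappa\quad(1\le k\le r).\tag{37}$$

We regard $\beta_1$ as constant in time. It vanishes near $\Sigma$ throughout the slab.

*Step 3. Continuation.* Let

$$\zeta=z_*-\tilde z+(\beta_1,0).$$

By (35) and (37), $|||\zeta|||\le C_r\kappa$ and $\operatorname{Res}(\zeta)\le(C_r\mu^{-1/2}+o(1))\kappa$. Its first component $w$ satisfies $\varepsilon^{r-1/2}\|\nabla^rw\|\le C_2\kappa$, with $C_2$ independent of $r$. By (20) and (33), we also have $\|\zeta(t_n)\|_X\le C\kappa$.

Apply Lemma 2 to $\zeta/(C_2\kappa)$, with $\delta=2^{-r-1}/C_2$. Here $\Lambda$, and hence $\tau$, is independent of $\mu$, so the condition on the residual holds for large $\mu$. Let $z$ be the resulting solution multiplied by $C_2\kappa$, and set $\tilde z'=\tilde z+z$.

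The first bound in (21) follows from Lemma 2, (36) and (37). The second follows from

$$\varepsilon^rY_{I'}(\tilde z')\le\kappa+C_2(A_0A)^r\kappa+o(\kappa).$$

Since $\|z(t_n)\|_X\le C\kappa$, condition (S2) gives the first bound in (22). For $t_n-\varepsilon/4\le t\le t_n$, Lemma 2 and (14) give $\|z(t)\|_X\le C_r\varepsilon^{-1/2}\kappa$, which yields the second. ◇

## 5. Convergence

### 5.1 Stability of a cycle

Put $D=C_1+1$. Choose $q\ge2A_1$, which fixes $L=q^{10}$. Then choose $r$ large enough for §4, and so that

$$2^{1-r}(D+1)^L\le\tfrac12.\tag{38}$$

This is possible because $D$ and $A_1$ do not depend on $r$. Finally choose $\mu$ and $p$ as in Proposition 1, and write $\varepsilon_j=\mu q^jh_0$.

Starting from $e^0=0$, let $e^n$ be the successive errors produced by Proposition 1. By (10), its pointwise conclusion implies

$$\|w^n\|_{L^\infty}+\|\psi^n\|_{C^1}\le h_0^{27r/40}\le h_0^{2r/3}.\tag{39}$$

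Hence (18) is available at the next step, whatever its level.

**Lemma 5.** *Let a cycle $\mathcal C_j$ run from $t_n$ to $t_{n'}$, with $e^n$ satisfying (39). Let $\tilde z$ be a solution on $I=[t_n-\varepsilon_j,b]\subset I_0$, where $t_{n'}+\varepsilon_j\le b\le t_n+t_*$. Assume that*

$$\|e^n-\tilde z(t_n)\|_X+\varepsilon_j^rY_I(\tilde z)\le\kappa,\qquad\sup_I\|\tilde z\|_X+\frac{\kappa}{h_0}\le h_0^{5r/6}.\tag{40}$$

*Then all steps of the cycle are well defined, (39) persists, and*

$$\|e^m-\tilde z(t_m)\|_X\le D\kappa,\qquad n<m\le n'.$$

**Proof:** Apply Proposition 1 to the first step, and let $\tilde z'$ be the solution that it provides. The claim for $m=n+1$ follows from (21) and (22). This settles the case $j=0$.

For $j\ge1$ we argue by induction, comparing each of the $L$ subcycles with the same solution $\tilde z'$. It is defined on the required intervals because $\varepsilon_{j-1}\le\varepsilon_j/4$. If the $l$-th subcycle starts at $t_{m_l}$, put

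$$\kappa_l=\|e^{m_l}-\tilde z'(t_{m_l})\|_X+\varepsilon_{j-1}^rY_{I'}(\tilde z').$$

By (21),

$$\kappa_1\le\big(2^{-r}+(A_1/q)^r\big)\kappa\le2^{1-r}\kappa.$$

As long as $\kappa_l\le\kappa/2$, the second condition in (40) holds for the subcycle, since (22) gives

$$\sup_{I'}\|\tilde z'\|_X+\frac{\kappa_l}{h_0}\le\sup_I\|\tilde z\|_X+\frac{\kappa}{h_0}.$$

The induction hypothesis then gives $\|e^m-\tilde z'(t_m)\|_X\le D\kappa_l$ throughout the subcycle. In particular $\kappa_{l+1}\le(D+1)\kappa_l$.

By (38), the condition $\kappa_l\le\kappa/2$ holds for all $l\le L$, and $\|e^m-\tilde z'(t_m)\|_X\le\kappa/2$ throughout the cycle. Adding the first bound in (22) completes the induction. ◇

### 5.2 Proof of Theorem 1

The duration of $\mathcal C_J$ is comparable to $|\log h_0|^{-1/2}$. It is therefore less than $t_*/2$ for small $h_0$, and $O(|\log h_0|^{1/2})$ cycles cover $[0,T]$.

Apply Lemma 5 to each of these cycles with $\tilde z=0$ and

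$$\kappa=\|e^n\|_X+K_r\varepsilon_J^r,$$

where $t_n$ is the initial time of the cycle. Each cycle multiplies this quantity by at most $D+1$. Since $e^0=0$ and $\varepsilon_J\le\mu h_0^{9/10}$, we obtain inductively

$$\kappa\le(D+1)^{O(|\log h_0|^{1/2})}K_r\mu^rh_0^{9r/10}=h_0^{9r/10-o(1)}.$$

For large $r$ and small $h_0$, this is at most $h_0^{5r/6+1}$. Thus (40) holds at the start of every cycle. The scheme is well defined up to time $T$, and (39) holds at every step.

We have $U^n=u_{\psi^n}(t_n)+w^n$, and $u^\pm$ are Lipschitz. By (39), the $L^1$ error and the Hausdorff distance between the graphs are $O(h_0^{2r/3})$. The displaced front changes the side of a volume $O(h_0^{d-1+2r/3})$ in any one cell, so the error in each cell average is $O(h_0^{2r/3-1})$. These bounds imply (i) and (ii). Assertion (iii) was proved in §2.3 and §2.4. ◇

**Remark 1.** *The minimizations in (6) need only be accurate within a factor two. The proof is also unchanged if an arbitrary error of size $h_0^{r+1}$ is added to every cell value at every step, since such an error is $o(\kappa)$ in Proposition 1.*

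## 6. Conclusions

A conservative scheme that stores only cell averages can follow a stable curved shock of a multidimensional system to any prescribed order. It does so without polluting the flow behind the shock and, in the sense of the distance between graphs, without smearing or overshoot. The only stability information used is the well-posedness of the linearized continuous problem.

The result has three restrictions:

1. The solution must remain piecewise smooth with a stable front. The theorem does not cover the formation or interaction of shocks, contact discontinuities, or fronts that are only weakly stable. It makes no claim about general entropy solutions.
2. The stencil is bounded on average, but not at every step. The exponent $10$ in §2.4 can be replaced by any larger integer, which narrows the widest stencil further. We do not prove convergence for a scheme that repeats the step of level zero alone.
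3. The parameters depend on the solution and are very large, and every step involves local nonlinear minimizations. The scheme has not been implemented. It shows what cell averages allow in principle and is not proposed as an efficient algorithm.
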